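# Topological Sectors of Edge Attention: Unitary Updates Are Classified by Subword Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

A book turned about two axes lands in different positions depending on which turn comes first. Can a layer that composes two relations in one order be trained, continuously, into the layer that composes them in the other? Sarkar, Mukherjee and Sato [1] showed that per-entity frame freedom forces every edge update into the form $\Psi(H_1,\ldots,H_b)\,T_{ij}$, where $\Psi$ is any conjugation-equivariant function of the loop holonomies. We ask for the connected components of the space of continuous $\Psi$, and prove three things.

First, the number of times a pattern of loops occurs as a subword of a walk is a topological charge. This holds for patterns of length up to $d$ with $U(d)$ frames, and up to $\lfloor d/2\rfloor$ with $O(d)$ frames. Second, for $U(d)$ these charges and the powers of the determinants are complete: up to finite index and finite kernel, the components form $\mathbb Z^b$ times the free nilpotent group of class $d$. Third, the cutoff for $O(d)$ is sharp to within one. Changing a charge requires a singular polar projection or a maximal violation of the symmetry.

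## 1 The forced form and its topological sectors

Gauge fields fall into topological sectors, labelled by integers that no continuous change of the field can alter. We show that gauge-equivariant *layers* do the same. A layer that composes relations along a walk is a Wilson line, training is a continuous deformation, and the conserved integers record the order in which the walk goes around the cycles of the graph.

**Updates and walks.** Let $G$ be $O(d)$ or $U(d)$, with $d\ge2$. The first is the setting of [1]. The second is its counterpart for complex embeddings, with RotatE [2] as the diagonal case. Take a connected graph with $b\ge1$ independent cycles, transports $T_{ij}\in G$, and a spanning tree. Let $H=(H_1,\ldots,H_b)$ be the holonomies at $i$ of the fundamental cycles, and let $C$ be the transport along the tree between $i$ and $j$. Every gauge-equivariant prediction of the relation between $i$ and $j$ is

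$$U=\Psi(H)\,C,\qquad \Psi(gHg^{-1})=g\,\Psi(H)\,g^{-1}$$

(Appendix A). We call a continuous equivariant map $\Psi:G^b\to G$ an *update*. Two updates lie in the same *sector* if a continuous path of updates joins them. Pointwise multiplication makes the sectors a group $\mathcal S(G)$.

The simplest updates follow a walk between $i$ and $j$. They are the maps $\Psi(H)=w(H)$, with $w$ a word in the free group $F_b=\langle x_1,\ldots,x_b\rangle$. General updates may also use Wilson-loop scores, sums over many walks, and projections.

**Subword counts.** A *pattern* of length $k$ is a sequence $u=(u_1,\ldots,u_k)$ of loop labels. For a word without inverses, let $\binom wu$ be the number of occurrences of $u$ in $w$ as a subword, not necessarily consecutive. For a general word, substitute

$$x_l\mapsto1+\xi_l,\qquad x_l^{-1}\mapsto1-\xi_l+\xi_l^2-\cdots$$

in non-commuting variables, and let $\binom wu$ be the coefficient of $\xi_{u_1}\cdots\xi_{u_k}$.

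Put $\gamma_1=F_b$ and $\gamma_{n+1}=[\gamma_n,F_b]$. By theorems of Magnus and Witt [3, Ch. 5], two words have the same counts through length $k$ exactly when they agree in the free nilpotent group $F_b/\gamma_{k+1}$. Moreover $\gamma_n/\gamma_{n+1}$ is free abelian of rank

$$\lambda_n=\frac1n\sum_{e\mid n}\mu(e)\,b^{n/e},$$

the dimension of the degree-$n$ part of the free Lie algebra on $b$ generators.

**Prior work.** Equivariant link updates are standard in lattice field theory [4, 5], and topological obstructions to continuous canonicalization are known in machine learning [6].

Most work on the homotopy of word maps does not impose equivariance. The homotopy classes then form a nilpotent group [7]. Rationally $U(d)$ is homotopy commutative, so words with the same counts of length one differ by a class of finite order. That torsion is studied in [8, 9, 10]. For example, the commutator of unit quaternions has order $12$ [11]. Its equivariant homotopy was studied by Durán and Rigas [12], the closest precedent we know, and we claim no novelty for that single commutator.

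The topology of the orbit spaces $G^b/G$ is studied in [13, 14, 15]. Our main result is the classification of all unitary updates up to finite ambiguity, in every dimension and for any number of loops.

## 2 Conserved charges of an update

The charges come from one property of equivariant maps: a subspace preserved by all the holonomies is preserved by the update.

**Counts are degrees.** Only a weak form of that property is needed. For any continuous $\Psi:G^b\to G$, define the *defect*

$$\delta(\Psi)=\max_{g,H}\ \lVert\Psi(gHg^{-1})-g\Psi(H)g^{-1}\rVert$$

in operator norm. Updates have defect $0$, and no map has defect above $2$. Put $r=d$ for $U(d)$ and $r=\lfloor d/2\rfloor$ for $O(d)$.

**Theorem 1 (Conserved counts).** *For every pattern $u$ of length at most $r$ there is an integer $q_u(\Psi)$, defined for every continuous $\Psi:G^b\to G$ with $\delta(\Psi)<2$. It is constant along continuous paths of such maps, and for every word $w$,*

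$$q_u(w)=\binom wu .$$

*Proof intuition.* Arrange $k$ phase rotations in a chain, so that a vector can travel from one end of $\mathbb C^k$ to the other only if they act in the right order. Their phases and axes have $2k-1$ parameters, so applying $\Psi$ to the vector gives a map to the sphere $S^{2k-1}$. On the boundary of the parameter space the chain breaks, and equivariance keeps the vector from reaching the far end. The map therefore has a degree, and each occurrence of $u$ contributes to it once. Appendix B gives the proof.

**The charges are complete.** With unitary frames a walk can also be multiplied by powers of the scalar Wilson loops $\det H_l$. Up to finite ambiguity, this produces every sector.

**Theorem 2 (Classification).** *Consider the homomorphism*

$$\Theta:\mathbb Z^b\times F_b\to\mathcal S(U(d)),\qquad (m,w)\mapsto\Big[\prod_l(\det H_l)^{m_l}\cdot w(H)\Big].$$

*Its image has finite index, and its kernel is a finite-index subgroup of $\{0\}\times\gamma_{d+1}$. The group $\mathcal S(U(d))$ is polycyclic of rank (Hirsch length) $b+\sum_{n\le d}\lambda_n$.*

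In particular, every update has a positive power that deforms to a walk times determinants. Two walks differ by a sector of finite order exactly when their counts agree through length $d$.

*Proof intuition.* Try to deform an update to the identity on the irreducible blocks of $H$, one block size $n$ at a time. The obstructions lie in the cohomology of the space of irreducible $n$-dimensional tuples, with coefficients in the homotopy groups of $U(n)$. Rationally, those groups end in degree $2n-1$. We show that the cohomology begins no earlier than degree $2n-1$, and has dimension at most $\lambda_n$ there. Theorem 1 already supplies that many charges. Appendix B gives the proof.

**Instances.** On a triangle, keeping the edge ($\Psi=I$) and composing through the third vertex ($\Psi=H^{-1}$) differ by a count of length one, which is a winding number.

The orders $H_1H_2$ and $H_2H_1$ have equal winding numbers but different counts of $(1,2)$. They lie in different sectors from $U(2)$ and $O(4)$ onward.

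The walks $H_1H_2H_2H_1$ and $H_2H_1H_1H_2$ agree through length two and differ on $(1,2,1)$. Their quotient has finite order in $\mathcal S(U(2))$ and infinite order in $\mathcal S(U(3))$.

| Graph | $b$ | $d=2$ | $d=3$ | $d=4$ | $d=8$ |
|---|---|---|---|---|---|
| triangle | 1 | 2 | 2 | 2 | 2 |
| two triangles on an edge | 2 | 5 | 7 | 10 | 73 |
| tetrahedron | 3 | 9 | 17 | 35 | 1321 |

*Table 1. The rank of $\mathcal S(U(d))$, from Theorem 2.*

The finite ambiguity cannot be removed. The word $[[x_1,x_2],x_3]$ lies in $\gamma_3$, but it is not null-homotopic on $SU(2)^3$ even without equivariance [9].

## 3 Orthogonal frames and holonomy attention

For the orthogonal frames of [1], Theorem 1 conserves every count through length $\lfloor d/2\rfloor$. This cutoff can be raised by at most one.

**Theorem 3 (Orthogonal cutoff).** *Let $b\ge2$, $r=\lfloor d/2\rfloor$ and $[x,y]=xyx^{-1}y^{-1}$. The word*

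$$w=[\cdots[[x_1,x_2^2],x_2^2],\ldots,x_2^2],$$

*with $r+1$ copies of $x_2^2$, lies in the identity sector of $\mathcal S(O(d))$. Its count of the pattern $(1,2,\ldots,2)$ of length $r+2$ is $2^{r+1}$.*

*Proof.* The lowest non-constant term of the expansion of $w$ is $2^{r+1}$ times the Lie bracket $[\cdots[\xi_1,\xi_2],\ldots,\xi_2]$. This gives the count.

The deformation is an equivariant form of Whitehead's covering argument [7]. Choose disjoint closed intervals $I_0,\ldots,I_r\subset(0,\pi)$. Let $\phi_s:[0,\pi]\to[0,2\pi]$ be continuous, equal to $0$ left of $I_s$ and to $2\pi$ right of it. For $t\in[0,1]$ define a continuous function on the unit circle by

$$f_{s,t}(e^{\pm i\theta})=\exp\big(\pm i\,[\,2(1-t)\theta+t\phi_s(\theta)\,]\big).$$

It commutes with complex conjugation, so $f_{s,t}(H_2)$ is real orthogonal. It is also continuous and equivariant in $H_2$.

Replace the $s$-th copy of $H_2^2$ in the commutator by $f_{s,t}(H_2)$. At $t=0$ the result is $w(H)$. The matrix $H_2$ has at most $r$ rotation angles in $(0,\pi)$, so they miss some $I_s$, and then $f_{s,1}(H_2)=I$. At $t=1$ the commutator is therefore $I$ for every $H$. ∎

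For the next three consequences, let $w$ and $w'$ differ in some count of length at most $r$. They hold for both $O(d)$ and $U(d)$.

**A singular sum is unavoidable.** Holonomy attention forms a matrix-valued message and projects it to the group by polar decomposition [1]. Let $M_t(H)$ be any continuous family of equivariant messages with $M_0=w$ and $M_1=w'$. Then $M_t(H)$ is singular for some $t$ and $H$. Otherwise its polar factor would be a path of updates from $w$ to $w'$. No choice of continuous scores avoids this.

**The wrong sector has maximal error.** Every update $\Psi$ in the sector of $w$ satisfies

$$\max_H\lVert\Psi(H)-w'(H)\rVert=2.$$

If the maximum were smaller, $\Psi(H)^{-1}w'(H)$ would never have eigenvalue $-1$. Then $(1-t)\Psi+tw'$ would be invertible throughout, and its polar factor would join the two sectors.

**Approximate equivariance does not help.** Any continuous path of maps $G^b\to G$ from $w$ to $w'$ contains a map of defect exactly $2$, by Theorem 1. An unconstrained network can make the passage only by violating the symmetry maximally on the way.

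## 4 Discussion

The forced form of [1] says which updates are allowed. Theorem 2 describes how the allowed unitary updates fit together. Up to finite ambiguity each sector is represented by a walk and a determinant factor, and the frame dimension $d$ is exactly the length of the patterns that the sector retains. A layer that stays continuous and group-valued receives its counts at initialization and keeps them under continuous training.

These statements concern the worst case over all continuous inputs. They give no lower bound on average error, and they do not constrain a layer evaluated only on a finite library such as $S_4$. They apply when transports range over the whole group, as they may when generated from context.

Three things remain open. We have not computed the finite index or the finite kernel in Theorem 2. We have not classified all orthogonal sectors. We also do not determine for which $d$ the $O(d)$ sectors conserve every count of length $\lfloor d/2\rfloor+1$.

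## Appendix A. The forced form and quoted results

**Forced form (from [1]).** Choose frames in which every tree edge carries $I$, keeping the frame at $i$. The other edges then carry $H_1,\ldots,H_b$. Define $\Psi(H)$ as the prediction in these frames. Rotating all frames together shows that $\Psi$ is equivariant, and restoring the frame at $j$ gives the factor $C$. The argument is the same for $O(d)$ and $U(d)$.

**Quoted results.** Besides the Magnus–Witt theorems and textbook algebraic topology, we use the following.

**(A1)** The standard polynomial $\sum_{\pi\in S_{2m}}\operatorname{sgn}(\pi)\,a_{\pi(1)}\cdots a_{\pi(2m)}$ vanishes identically on complex $n\times n$ matrices exactly when $n\le m$ [16].

**(A2)** Inequivalent irreducible representations of a C\*-algebra that do not vanish on a closed ideal remain irreducible and inequivalent on that ideal [17, §§2.10–2.11].

**(A3)** Consider the sections vanishing at infinity of a bundle of full matrix algebras over a locally compact Hausdorff space. A closed \*-subalgebra on which the point evaluations are nonzero, irreducible and pairwise inequivalent contains every such section [17, §11.1].

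**(A4)** Polycyclic groups are closed under subgroups, quotients and extensions. Their rank, the number of infinite factors in a cyclic series, is additive in extensions. A group of rank $0$ is finite, and a subgroup of full rank has finite index [18, Ch. 1].

**(A5)** The groups $\pi_jU(n)$ are finitely generated. They have rank $1$ for $j=1,3,\ldots,2n-1$ and are finite otherwise (Serre). Squaring on a compact connected Lie group of rank $\rho$ has degree $2^\rho$ (Hopf).

**(A6)** For $V=\mathbb Q^b$, define an operator on $V^{\otimes n}$ by

$$\operatorname{sh}(v_1\cdots v_n)=\sum_{S\subseteq\{1,\ldots,n\}}v_S\,v_{S^c},$$

where $v_S$ is the product over $S$ in increasing order. It is diagonalizable, and its eigenspace for the eigenvalue $2$ has dimension $\lambda_n$ [19, Ch. 3]. Indeed, $\operatorname{sh}$ is the coproduct of the tensor algebra followed by the product. It therefore multiplies the $m$-th power of a Lie polynomial by $2^m$, and these powers span by the Poincaré–Birkhoff–Witt theorem.

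## Appendix B. Proofs of Theorems 1 and 2

### B.1 Proof of Theorem 1

The family below is a unitary analogue of the bidiagonal Magnus representation [20]. The device of rotating between two commuting positions appears in Bott's computation of the Samelson product [8].

**The test family.** Let $u$ have length $k\le r$. Regard $\mathbb C^k$ as a subspace of $\mathbb C^d$, or as $\mathbb R^{2k}\subseteq\mathbb R^d$, and extend operators on it by the identity. Write $\mathbb T$ for the unit circle and $D=[0,1]^{k-1}$. For $s\in D$ put

$$v_a=\sqrt{1-s_a}\,e_a+\sqrt{s_a}\,e_{a+1}\quad(a<k),\qquad v_k=e_k,$$

and for $\zeta\in\mathbb T$ put

$$R_a(\zeta)=I+(\zeta-1)v_av_a^*.$$

Each $R_a(\zeta)$ is unitary, with inverse $R_a(\zeta^{-1})$. For $(z,s)\in\mathbb T^k\times D$ define

$$H_l=\prod_{a:\,u_a=l}R_a(z_a),$$

with the indices decreasing from left to right.

**The charge.** Suppose a subspace $E\ni e_k$ is preserved by every $H_l$. We claim that $\Psi(H)e_k$ is not orthogonal to $E$. Let $g$ be $+1$ on $E$ and $-1$ on $E^\perp$, so that $gHg^{-1}=H$. Orthogonality would give $g\Psi(H)g^{-1}e_k=-\Psi(H)e_k$, and hence $\delta(\Psi)=2$.

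Taking $E=\mathbb C^k$, we may project $\Psi(H)e_k$ to $\mathbb C^k$ and normalize it. This defines a map

$$\Phi_\Psi:\mathbb T^k\times D\to S^{2k-1}.$$

On a face $s_a\in\{0,1\}$, each of $v_1,\ldots,v_k$ lies in $E_a=\operatorname{span}_{\mathbb C}(e_{a+1},\ldots,e_k)$ or is orthogonal to it. All the rotations then preserve $E_a$. By the claim, $\Phi_\Psi$ omits the point $p=ie_1$ on $\mathbb T^k\times\partial D$.

Define $q_u(\Psi)$ as the degree of $\Phi_\Psi$ at $p$, that is, the image of the relative fundamental class in

$$\mathrm H_{2k-1}(S^{2k-1},S^{2k-1}\setminus\{p\})=\mathbb Z.$$

It is constant along paths of defect below $2$. We fix the orientation in the next step.

**One copy of each rotation.** We first compute the degree at $p$ of

$$(z,s)\mapsto R_{\pi(1)}(z_{\pi(1)})\cdots R_{\pi(k)}(z_{\pi(k)})\,e_k$$

for a permutation $\pi$. For $a<k$ we have $R_a(z_a)e_{a+1}=\beta_ae_a+\alpha_ae_{a+1}$, where

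$$\alpha_a=1+(z_a-1)s_a,\qquad\beta_a=(z_a-1)\sqrt{s_a(1-s_a)}.$$

Here $|\beta_a|\le1$, with equality only at $(z_a,s_a)=(-1,\tfrac12)$. At that point $\beta_a=-1$ and $\alpha_a=0$.

If $\pi$ is the identity, the first coordinate of the image is $z_k\beta_1\cdots\beta_{k-1}$, and coordinate $a+1$ is $z_k\alpha_a\beta_{a+1}\cdots\beta_{k-1}$. So $p$ has exactly one preimage. At that preimage each map $(z_a,s_a)\mapsto\alpha_a$ is a local diffeomorphism to $\mathbb C$, and varying $z_k$ changes only the phase of the first coordinate. The differential is therefore invertible. We orient $\mathbb T^k\times D$ so that this degree is $+1$.

Now let $\pi$ be any other permutation. Only $R_a$ connects coordinate $a+1$ to coordinate $a$. Hence the first coordinate vanishes unless $R_1,\ldots,R_{k-1}$ occur in that order from left to right. If they do, then $R_k$ acts after $R_{k-1}$ and only rescales the last coordinate. The first coordinate is then $\beta_1\cdots\beta_{k-1}$, which never equals $i$. In both cases the degree is $0$.

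**A general word.** Substituting the $H_l$ into $w$ gives a product

$$R_{a_1}(z_{a_1}^{\epsilon_1})\cdots R_{a_L}(z_{a_L}^{\epsilon_L}),\qquad\epsilon_m=\pm1.$$

Give each of the $L$ factors its own phase. This defines a map $\mathbb T^L\times D\to S^{2k-1}$ that still omits $p$ on the boundary. The map $\Phi_w$ is its composite with

$$\iota:\mathbb T^k\to\mathbb T^L,\qquad\iota(z)=(z_{a_m}^{\epsilon_m})_{m\le L}.$$

Let $c_m$ be the class of the $m$-th coordinate circle. In $\mathrm H_k(\mathbb T^L)=\Lambda^k\mathbb Z^L$,

$$\iota_*[\mathbb T^k]=\bigwedge_{a=1}^k\ \sum_{m:\,a_m=a}\epsilon_mc_m.$$

Each term of the expansion is a coordinate subtorus that keeps one copy of each rotation and sets the others to $I$. By the previous step,

$$q_u(w)=\sum_{\substack{m_1<\cdots<m_k\\ a_{m_1}=1,\ \ldots,\ a_{m_k}=k}}\epsilon_{m_1}\cdots\epsilon_{m_k}.$$

A letter $x_l$ lists its rotations in decreasing order. It can supply at most one index $a$, which must satisfy $u_a=l$, with sign $+1$. A letter $x_l^{-1}$ lists them in increasing order. It can supply any run of $t$ consecutive indices with $u_a=l$, with sign $(-1)^t$. These are the coefficients of $1+\xi_l$ and of $\sum_t(-\xi_l)^t$. Hence $q_u(w)=\binom wu$. ∎

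### B.2 The cohomology of irreducible tuples

Let $X_n=U(n)^b$, and let $\mathcal M_n=X_n/U(n)$ be its quotient by conjugation, with $\mathcal M_0$ a point. The superscript "irr" denotes the open subset of tuples with no proper nonzero invariant subspace.

**Lemma.** *For $n\ge2$, the compactly supported cohomology $\mathrm H_c^j(\mathcal M_n^{\rm irr};\mathbb Q)$ vanishes for $j<2n-1$, and has dimension at most $\lambda_n$ for $j=2n-1$.*

The proof borrows three ideas: Miller's filtration by the rank of $H-I$ [21], the splitting of cohomology by power maps [22], and the description of doubling as a riffle shuffle [23].

*Proof.* For a locally compact $U(n)$-space $Z$, write

$$h^j(Z)=\mathrm H_c^j(\mathcal E\times_{U(n)}Z;\mathbb Q),$$

where $\mathcal E$ is a sufficiently highly connected compact Stiefel manifold. A closed invariant subset gives a long exact sequence. So if $Z$ has a finite filtration by closed invariant subsets, vanishing below a given degree passes from the strata to $Z$.

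**Step 1: tuples with no fixed vector.** Let $X_n^\circ\subset X_n$ consist of the tuples with no nonzero common fixed vector. We claim that

$$h^j(X_n^\circ)=0\qquad(j<n^2).\tag{1}$$

Write each $H_l$ uniquely as $\exp\big(2\pi i\,P_l(I+P_l)^{-1}\big)$ with $P_l$ positive semidefinite. The kernel of $P_l$ is the fixed space of $H_l$. So $H\in X_n^\circ$ exactly when $Q=\sum_lP_l$ is positive definite.

Stratify by the ranks of the matrices $H_l-I$. On each stratum $H\mapsto(P_l)_l$ is a homeomorphism onto its image, because eigenvalues different from $1$ stay locally away from $1$. The map

$$(P_l)_l\mapsto\big(\log Q,\ (Q^{-1/2}P_lQ^{-1/2})_l\big)$$

identifies the stratum equivariantly with the product of the Hermitian matrices and the part of the stratum where $Q=I$. The Hermitian matrices form a real representation of dimension $n^2$, so the Thom isomorphism gives (1).

**Step 2: adjoin a commuting matrix.** Let $\overline W$ be the compact space of pairs $(H,y)\in X_n\times U(n)$ in which $y$ commutes with every $H_l$. Let $W\subset\overline W$ be the open subset where $H\in X_n^\circ$ and $1$ is not an eigenvalue of $y$.

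List the distinct eigenvalues of $y$ as $e^{2\pi it_1},\ldots,e^{2\pi it_k}$ with $0<t_1<\cdots<t_k<1$. Stratify $W$ by their multiplicities $(n_1,\ldots,n_k)$. The corresponding stratum is

$$U(n)\times_{U(n_1)\times\cdots\times U(n_k)}\Big(\Delta_k\times\prod_aX_{n_a}^\circ\Big),$$

where $\Delta_k\cong\mathbb R^k$ is the open simplex of the $t_a$. By (1) and the Künneth formula, its $h^j$ vanishes for $j<\sum_a(n_a^2+1)$. This sum is at least $2n$, with equality only when every $n_a=1$.

Call that last stratum $W^{\rm reg}$. It is open in $W$. Put $V=\mathrm H_c^1(X_1^\circ;\mathbb Q)=\mathrm H^1(\mathbb T^b;\mathbb Q)=\mathbb Q^b$. We obtain

$$h^j(W)=0\ \ (j<2n),\qquad V^{\otimes n}=h^{2n}(W^{\rm reg})\twoheadrightarrow h^{2n}(W).\tag{2}$$

**Step 3: squaring isolates the irreducible tuples.** Let $\psi(H,y)=(H,y^2)$ on $\overline W$. The sets $W$ and $W^{\rm reg}$, and the parts of $W$ over the orbit-type strata of $X_n^\circ$, are differences of closed invariant sets that $\psi$ maps into themselves. So $\psi$ acts on their $h^*$, compatibly with the exact sequences.

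There are finitely many orbit types. On one of them, the stabilizer of $H$ is $K\cong\prod_aU(m_a)$, where the $m_a$ are the multiplicities of the irreducible summands of $H$. Over this stratum $W$ is a bundle. Its fibre is the set of $y\in K$ without eigenvalue $1$, which the Cayley transform identifies with $\mathbb R^{\dim K}$.

The compactly supported cohomology of this fibre is just the top cohomology of $K$. By (A5), squaring acts on it by $2^{\sum m_a}$. The Leray spectral sequence has one row, so $\psi$ acts by that scalar on $h^*$ of this part of $W$.

Split $W$ into the open part $W^{\rm irr}$, where $H$ is irreducible, and its closed complement $W^{\rm red}$. Then $\psi$ acts by $2$ on $h^*(W^{\rm irr})$, and all its eigenvalues on $h^*(W^{\rm red})$ are at least $4$. The connecting map between them commutes with $\psi$, so it is zero. Therefore

$$h^j(W^{\rm irr})\hookrightarrow\ker\big(\psi^*-2\ \text{ on }h^j(W)\big).\tag{3}$$

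For $n\ge2$ an irreducible tuple has no fixed vector. By Schur's lemma, $W^{\rm irr}=X_n^{\rm irr}\times(\mathbb T\setminus\{1\})$, so $h^j(W^{\rm irr})=h^{j-1}(X_n^{\rm irr})$.

The group $PU(n)$ acts freely on $X_n^{\rm irr}$. Thus $\mathcal E\times_{U(n)}X_n^{\rm irr}\to\mathcal M_n^{\rm irr}$ is a bundle whose fibre approximates $BU(1)$. In the relevant degrees, the first Chern class of the determinant generates the rational cohomology ring of that fibre. By Leray–Hirsch,

$$\mathrm H_c^{j-1}(\mathcal M_n^{\rm irr};\mathbb Q)\hookrightarrow h^j(W^{\rm irr}).\tag{4}$$

Now (2), (3) and (4) give the vanishing statement.

**Step 4: squaring is a shuffle.** On $h^{2n}(W^{\rm reg})$, the operator $\psi^*$ is pullback to $\psi^{-1}(W^{\rm reg})$ followed by extension by zero. This preimage consists of $2^n$ disjoint copies of $W^{\rm reg}$, one for each $S\subseteq\{1,\ldots,n\}$. On the copy indexed by $S$, the square root of $y$ has parameter $t_a/2$ for $a\in S$ and $(t_a+1)/2$ otherwise. Its eigenlines are thus listed with $S$ first and $S^c$ second, each in the original order.

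In the class $v_1\cdots v_n$, each eigenline carries the orientation of its coordinate $t_a$ together with the degree-one class $v_a$. The total degree per eigenline is two, so reordering produces no sign. Hence $\psi^*=\operatorname{sh}$ on $V^{\otimes n}$.

By (A6) and the surjection in (2), the eigenvalue $2$ has multiplicity at most $\lambda_n$ on $h^{2n}(W)$. Now (3) and (4) give the dimension bound. ∎

### B.3 Proof of Theorem 2

**Step 1: the kernel lies in $\{0\}\times\gamma_{d+1}$.** Consider the loop of inputs $H_l=\operatorname{diag}(z,1,\ldots,1)$, $z\in\mathbb T$, with all other holonomies equal to $I$. On this loop any update commutes with all diagonal unitaries, so it is diagonal. The winding number of its last diagonal entry depends only on its sector. Since $d\ge2$, that number is $m_l$ for $\Theta(m,w)$.

If $\Theta(m,w)$ is trivial, it follows that $m=0$. Theorem 1 then shows that all counts of $w$ of lengths $1,\ldots,d$ vanish. So $w\in\gamma_{d+1}$.

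**Step 2: filter by block size.** Let $A$ be the C\*-algebra of continuous equivariant maps from $X_d$ to the complex $d\times d$ matrices. Updates are its unitary elements.

For $f\in A$, $\sigma\in X_n$ and $\tau\in X_{d-n}$, the matrix $f(\sigma\oplus\tau)$ commutes with $I\oplus(-I)$, so it is block diagonal. Its first block is equivariant in $\sigma$ and invariant in $\tau$. Restricted to irreducible $\sigma$, that block defines a section $f_n$ of a bundle $\mathcal A_n$ of matrix algebras. The bundle has structure group $PU(n)$ and base

$$Y_n=\mathcal M_n^{\rm irr}\times\mathcal M_{d-n}.$$

Let $J_n$ be the closed ideal on which $f_1=\cdots=f_n=0$. Then $J_0=A$. Also $J_d=0$, because every tuple is a direct sum of irreducible ones.

If $f\in J_{n-1}$, the first block vanishes whenever $\sigma$ is reducible, so $f_n$ vanishes at infinity. Thus $J_{n-1}/J_n$ embeds in the algebra of sections of $\mathcal A_n$ vanishing at infinity. We claim that it is the whole algebra.

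Evaluation of $f_n$ at $(\sigma,\tau)$ sends the coordinate function $H_l$ to $\sigma_l$, so it is an irreducible representation of $A$. It sends an invariant scalar function to its value at $\sigma\oplus\tau$. Its equivalence class therefore determines the classes of $\sigma$ and of $\sigma\oplus\tau$, and hence that of $\tau$. So distinct points of $Y_n$ give inequivalent representations.

None of these representations vanishes on $J_{n-1}$. This is clear for $n=1$. For $n\ge2$, (A1) shows that the standard polynomial of degree $2n-2$ takes all its values on $A$ in $J_{n-1}$, but does not vanish on $n\times n$ matrices. The claim follows from (A2) and (A3).

**Step 3: filter the sectors.** Let $N_n\subseteq\mathcal S(U(d))$ be the normal subgroup of sectors that meet $I+J_n$. Then $N_0$ is the whole group and $N_d$ is trivial. Let $\Gamma_n$ be the group of path components of the unitary sections of $\mathcal A_n$ that tend to $I$ at infinity.

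Suppose an update $\Psi\in I+J_{n-1}$ has trivial class in $\Gamma_n$. Then its section $\Psi_n$ is a finite product of exponentials $e^{ia}$, with each $a$ a self-adjoint section vanishing at infinity. By Step 2, each $a$ lifts to a self-adjoint element of $J_{n-1}$. The product of the lifted exponentials is an update $\Psi'$ in the identity sector, and $\Psi\Psi'^{-1}\in I+J_n$. So the sector of $\Psi$ lies in $N_n$.

Hence $N_{n-1}/N_n$ is a quotient of a subgroup of $\Gamma_n$.

**Step 4: bound the rank.** The space $Y_n$ is the complement of a closed semialgebraic subset in a compact semialgebraic set. After triangulating that pair, $Y_n$ is a finite complex with a collar $B\times[0,\infty)$ attached. The bundle extends over $B\times[0,\infty]$. So $\Gamma_n$ is the group of components of the unitary sections over a finite complex that equal $I$ on the subcomplex $B\times\{\infty\}$.

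Filter by skeleta. By obstruction theory, $\Gamma_n$ has a finite normal series whose factors are subquotients of the groups $\mathrm H_c^j(Y_n;\pi_jU(n))$. The coefficients are untwisted because $PU(n)$ is connected. By (A5), $\Gamma_n$ is polycyclic and

$$\operatorname{rank}\Gamma_n\le\sum_{m=1}^n\dim\mathrm H_c^{2m-1}(Y_n;\mathbb Q).$$

The factor $\mathcal M_{d-n}$ is compact and connected. For $n\ge2$, the Lemma and the Künneth formula therefore bound this sum by $\lambda_n$.

For $n=1$ we have $Y_1=\mathbb T^b\times\mathcal M_{d-1}$. The quotient map $X_{d-1}\to\mathcal M_{d-1}$ is proper with connected fibres, so it is injective on $\mathrm H^1$. Since $\mathrm H^1(X_{d-1};\mathbb Q)=\mathbb Q^b$, the sum is at most $2b=b+\lambda_1$.

By Step 3 and (A4), $\mathcal S(U(d))$ is polycyclic, and

$$\operatorname{rank}\mathcal S(U(d))\le b+\sum_{n=1}^d\lambda_n.\tag{5}$$

**Step 5: compare ranks.** By Step 1, the image of $\Theta$ maps onto $\mathbb Z^b\times F_b/\gamma_{d+1}$, with kernel $(\{0\}\times\gamma_{d+1})/\ker\Theta$. By the Magnus–Witt theorems, the rank of $\mathbb Z^b\times F_b/\gamma_{d+1}$ equals the right side of (5).

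So (5) is an equality, the image of $\Theta$ has full rank, and $(\{0\}\times\gamma_{d+1})/\ker\Theta$ has rank $0$. By (A4), the image has finite index and that quotient is finite. ∎
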